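# Sharp Exponents for Manifold Fitting via Quadratic Patches over Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we count the patches $x_0+U\tau+U_\perp\mathcal A(\tau,\tau)$, with $\tau$ in a convex set, that are needed to approximate a smooth closed $d$-dimensional manifold in $\mathbb R^D$ within Hausdorff distance $\epsilon$. Taylor expansion gives $O(\epsilon^{-d/3})$. We prove that a generic closed hypersurface needs at least $c\,\epsilon^{-\beta_d}$ patches, where
$$(\beta_1,\dots,\beta_5)=\Big(\frac14,\ \frac7{12},\ \frac{15}{16},\ \frac{31}{24},\ \frac{53}{32}\Big),\qquad \beta_d=\frac d3\quad(d\ge6).$$
The first five exponents are smaller than $d/3$, and tilted, elongated patches attain them. For $d\le3$ they do so on every closed hypersurface with definite second fundamental form, and for $d=4,5$ on open sets of hypersurfaces with boundary. In codimension at least two, $d/3$ is optimal on a nonempty open set of closed manifolds, which is dense when $D\ge2d$.

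*Keywords and phrases:* Manifold fitting, quadratic approximation, covering number, lower bound.

## 1. Introduction

Data that lie near a low-dimensional manifold are often described by fitting a simple model in each of many small regions. The cost of this description is the number of regions needed for a given precision $\epsilon$.

The manuscript *Manifold fitting and projection via quadratic approximation*, cited below as MFP, replaces planes by quadratic models in order to lower this cost. Its Theorem 5.5 compares $\epsilon^{-d/2}$ linear pieces with $\epsilon^{-d/3}$ quadratic pieces and concludes that the gain is $\epsilon^{-d/6}$. That count uses round pieces in the tangent frame, with the origin on the manifold. However, MFP also stresses that its model tolerates an inaccurate origin. We ask how far the count can be improved when the origin and the frame are chosen freely.

### 1.1. Patch model

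Let $1\le d<D$ and $m=D-d$. A *manifold* is a compact $C^\infty$ submanifold of $\mathbb R^D$ of dimension $d$, possibly with boundary. It is *closed* if it has no boundary. A *quadratic manifold* is the range of
$$x_{\mathcal A}(\tau)=x_0+U\tau+U_\perp\mathcal A(\tau,\tau),\qquad\tau\in\mathbb R^d,\tag{1}$$
where $[U,U_\perp]$ is orthogonal and $\mathcal A$ is a symmetric $\mathbb R^m$-valued bilinear form. A *patch* is a set $x_{\mathcal A}(K)$ with $K$ compact and convex. Let $N(\mathcal M,\epsilon)$ be the least number of patches whose union is within Hausdorff distance $\epsilon$ of $\mathcal M$. For closed $\mathcal M$, Taylor expansion on balls of radius $\epsilon^{1/3}$ gives
$$N(\mathcal M,\epsilon)=O(\epsilon^{-d/3}).\tag{2}$$
All asymptotic statements refer to $\epsilon\to0$, and constants may depend on $\mathcal M$.

**Remark.** Convex domains include balls, simplices and Voronoi cells. Some condition on $K$ is needed. Without one, $O(\epsilon^{-m})$ parallel planes, trimmed to a neighborhood of $\mathcal M$, would always suffice.

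### 1.2. Tilted parameterization

At $p\in\mathcal M$, take orthonormal tangent and normal coordinates $(x,z)\in\mathbb R^d\times\mathbb R^m$, which we call *adapted*. Near $p$, the manifold is a graph
$$z=f(x)=q(x)+C(x)+O(|x|^4),$$
with $q$ quadratic and $C$ cubic. We use the same letters for the associated symmetric multilinear forms.

For a $d\times m$ matrix $L$, put $y=x-Lz$. In the coordinates $(y,z)$, the manifold is locally the graph of
$$f^L(y)=q(y)+\big\{C(y)+2q(y,Lq(y))\big\}+O(|y|^4).\tag{3}$$
Thus tilting the normal space changes the cubic error. The question is whether it can remove enough cubic terms to make room for a larger patch.

An interior point is *elliptic* if $\langle\xi,q\rangle$ is positive definite for some $\xi\in\mathbb R^m$. Every closed manifold has such a point, for instance a point farthest from the origin. Let $\mathfrak M(d,D)$ be the set of manifolds with an elliptic point, with the $C^5$ topology. *Generic* means belonging to an open dense subset of $\mathfrak M(d,D)$. An *ovaloid* is a closed hypersurface all of whose points are elliptic.

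With $\beta_d$ as in the abstract, we prove the following.

1. A generic hypersurface needs at least $c\,\epsilon^{-\beta_d}$ patches (Theorem 5.1).
2. The order $\epsilon^{-\beta_d}$ suffices for every ovaloid when $d\le3$ (Theorem 4.2), and for a nonempty open set of hypersurfaces with boundary when $d=4,5$ (Theorem 4.3).
3. In codimension at least two, $c\,\epsilon^{-d/3}$ patches are needed on a nonempty open set of closed manifolds, and generically if $D\ge2d$ (Theorem 5.1).

In particular, the exponent $d/3$ can be lowered on a nonempty open subset of $\mathfrak M(d,d+1)$ if and only if $d\le5$.

## 2. Related work

### 2.1. Approximation in a tangent or fixed frame

Sober and Levin (2020) and Aamari and Levrard (2019) fit local polynomials over approximate tangent planes. Li, Mukhopadhyay and Dunson (2022) bound covering numbers for pieces of planes and spheres, with exponents $d/2$ and $d/3$.

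For functions of fixed coordinates, Mirebeau (2010) determines the asymptotic error of optimal anisotropic triangulations. He shows that the leading constant vanishes when the first neglected Taylor term is a null form in the sense of invariant theory. His lower bound assumes that $N$ triangles have diameter $O(N^{-1/2})$. Null forms also govern the affine measure of Gressman (2019). We take from these works the principle that a null cubic allows larger cells. Our weights on monomials are those of the Hilbert–Mumford criterion (Mumford, Fogarty and Kirwan, 1994).

### 2.2. Approximation with higher geometric contact

Parabolic arcs approximate convex plane curves to fourth order (Schaback, 1989; Ludwig, 1999), so the value $\beta_1=1/4$ is known. For surfaces in $\mathbb R^3$, it is classical that suitable osculating quadrics leave a perfect cube as the cubic error. The null directions of these cubes are the Darboux directions. Cordeiro and Craizer (2024) review this theory and study an extension to hypersurfaces, which exists only at special points.

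Our vanishing patterns for $d=4,5$ were suggested by the known unstable cubic surfaces and threefolds (Mumford, Fogarty and Kirwan, 1994; Allcock, 2003). The argument for $d=3$ borrows the idea of Sylvester's proof of Maxwell's multipole theorem.

### 2.3. Difference

Our results differ from these works in three respects.

1. The frame and the shape of the domain are optimized together, and this changes the exponent.
2. The lower bound places no restriction on $x_0$, $U$, $\mathcal A$, or the size and aspect ratio of $K$.
3. To our knowledge, the exponents $\beta_2,\dots,\beta_5$ and the transition at $d=6$ have not appeared in this literature.

## 3. Preliminary: monomials and weights

### 3.1. Words

We write $y_iy_jy_k$ as the *word* $ijk$, with letters in nondecreasing order, and likewise in degrees four and five. All words have length 3, 4 or 5. A *lower set* is a set of words closed under decreasing a letter and under deleting a letter from a word of length at least four. The lower set generated by given words is denoted by $\langle\cdots\rangle$. For example,
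$$\langle123\rangle=\{111,112,113,122,123\}.$$

Given weights $0<w_1\le\dots\le w_d$, let $w(\alpha)$ be the sum of the weights of the letters of $\alpha$, and put $|w|=\sum_iw_i$. A word is *light* if $w(\alpha)<1$ and *heavy* otherwise. The light words form a lower set. A box centered at zero with sides $\epsilon^{w_i}$ has volume $\epsilon^{|w|}$, and every heavy monomial is $O(\epsilon)$ on it.

Let $S$ be a set of words. A *block partition* for $S$ splits $\{1,\dots,d\}$ into intervals so that replacing a letter by another from its interval never changes membership in $S$. Let $\rho(S)$ be the largest number of pairs $i<j$ that share a block, over all block partitions. We call $S$ *overdetermined* if
$$m(|S|-d)+\rho(S)>\binom d2.\tag{4}$$
For $m=1$, this reads $|S|+\rho(S)>\binom{d+1}2$.

### 3.2. Standard tools

Let $\mathbb B$ be the closed unit ball. We use three facts.

**(T1)** A convex body in $\mathbb R^d$ contains an ellipsoid whose dilate by $d$ about its center contains the body (John, 1948).

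**(T2)** Let $G$ be a smooth real function with $|G|\le\eta$ on a box with sides $s_i$. For each multi-index $\alpha$, some point of the box satisfies $|\partial^\alpha G|\le c_\alpha\eta/s^\alpha$. This holds because an iterated difference quotient is an average of $\partial^\alpha G$.

**(T3)** The union of a semialgebraic family of sets of dimension at most $a$, indexed by a set of dimension $b$, has dimension at most $a+b$. Taking closures preserves dimension (Bochnak, Coste and Roy, 1998).

## 4. Manifold fitting via tilted patches

Throughout this section, $m=1$.

### 4.1. A surface in 3-D space

**Example 1.** Let $f(x)=x_1^2+x_2^2+x_2^3-3x_1^2x_2$. With $L=(0,3/2)^T$, formula (3) gives
$$f^L(y)=y_1^2+y_2^2+4y_2^3+O(|y|^4).$$
The tilted paraboloid $z=y_1^2+y_2^2$ therefore has error $O(\epsilon)$ on the rectangle $|y_1|\le\epsilon^{1/4}$, $|y_2|\le\epsilon^{1/3}$. Its area is of order $\epsilon^{7/12}$, whereas the disc used in (2) has area of order $\epsilon^{2/3}$.

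### 4.2. Hypersurfaces in higher dimension

In each row of the following table, every cubic word outside $S$ is heavy. It suffices to check the minimal such words, each of which has weight exactly one.

| Row | $d$ | $S$ | $w$ | Minimal cubic words outside $S$ | $\sum_i w_i$ |
|---|---|---|---|---|---|
| a | 1 | $\langle111\rangle$ | $(\frac14)$ | none | $1/4$ |
| b | 2 | $\langle122\rangle$ | $(\frac14,\frac13)$ | 222 | $7/12$ |
| c | 3 | $\langle123,222\rangle$ | $(\frac14,\frac5{16},\frac38)$ | 133, 223 | $15/16$ |
| d | 4 | $\langle124,222\rangle$ | $(\frac14,\frac5{16},\frac38,\frac38)$ | 133, 223 | $21/16$ |
| e | 4 | $\langle134\rangle$ | $(\frac14,\frac13,\frac13,\frac38)$ | 144, 222 | $31/24$ |
| f | 5 | $\langle135,223\rangle$ | $(\frac14,\frac5{16},\frac{11}{32},\frac38,\frac38)$ | 144, 224, 233 | $53/32$ |

**Lemma 4.1.** *Fix a row of the table and a hypersurface $\mathcal M$ on which $q$ is everywhere definite. Suppose that at every point there are $g\in O(d)$ and a uniformly bounded $L$ such that $f^L\circ g$ has no Taylor terms in $S$. If $\mathcal M$ has a boundary, suppose also that in each of these coordinate systems all of $\mathcal M$ is a smooth graph over a convex set. Then $N(\mathcal M,\epsilon)=O(\epsilon^{-|w|})$.*

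**Proof.** Take an $\epsilon^{1/4}$-net of $\mathcal M$ with $O(\epsilon^{-d/4})$ points. The part of $\mathcal M$ within $\epsilon^{1/4}$ of a net point lies over a cube of side $O(\epsilon^{1/4})$ in the chosen coordinates. There,
$$f^L\circ g=q_1+C_1+O(\epsilon)$$
uniformly, where $q_1$ is a definite quadratic form and the cubic $C_1$ has only heavy terms.

Cut the cube into $O(\epsilon^{d/4-|w|})$ boxes with sides at most $\epsilon^{w_i}$. On the box with center $a$, use
$$Q_a(y)=q_1(y)+C_1(y)-C_1(y-a).$$
This polynomial has degree two, and its error on the box is $C_1(y-a)+O(\epsilon)=O(\epsilon)$. If $\mathcal M$ has a boundary, intersect the box with the convex domain of the graph.

The quadratic part of $Q_a$ is $q_1+O(\epsilon^{1/4})$, so its graph is an elliptic paraboloid. Taking $x_0$ at its vertex and $U_\perp$ along its axis puts it in the form (1). Since $\tau$ is an invertible affine function of $y$, the domain is convex. We obtain $O(\epsilon^{-|w|})$ patches whose union is within $O(\epsilon)$ of $\mathcal M$. Rescaling $\epsilon$ completes the proof. □

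### 4.3. Existence of the tilt

**Theorem 4.2.** *Every ovaloid of dimension $d\le3$ satisfies $N(\mathcal M,\epsilon)=O(\epsilon^{-\beta_d})$. Every ovaloid of dimension four satisfies $N(\mathcal M,\epsilon)=O(\epsilon^{-21/16})$.*

**Proof.** We verify the hypothesis of Lemma 4.1 for rows a–d. By (3), we may add $\ell q$ to $C$ for any linear form $\ell$. Since $S$ is a lower set, vanishing of the coefficients in $S$ survives Gram–Schmidt orthogonalization of the basis. We may therefore use any basis, and we normalize $q=|y|^2$.

In a $q$-orthonormal basis $e_1,\dots,e_d$, let $C_{ijk}$ denote the coefficients of $C$. Choose $\ell=-\sum_kC_{11k}y_k$, which removes all words $11k$. The corresponding $L$ is uniformly bounded by compactness of $\mathcal M$. This settles $d=1$.

For $d\ge2$, put $\zeta=e_1+ie_2$ and $c_k=\partial_kC(\zeta)$. The coefficients of $122$, $222$ and $12k$ ($k\ge3$) in $C+\ell q$ are, respectively,
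$$C_{122}-C_{111}=-\operatorname{Re}C(\zeta),\qquad C_{222}-C_{112}=-\operatorname{Im}C(\zeta),\qquad C_{12k}=\operatorname{Im}c_k.$$
Rotating $(e_1,e_2)$ multiplies $\zeta$ by a phase. Also, every point of the complex projective quadric $\{q=0\}$ is represented by such a $\zeta$.

*Case i: $d=2$.* Choose the phase so that $\operatorname{Re}C(\zeta)=0$.

*Case ii: $d=3$.* By Bézout's theorem, $C$ has a zero $\zeta$ on the conic $\{q=0\}$. Choose its phase so that $c_3$ is real.

*Case iii: $d=4$.* We need a point of $\Gamma=\{q=C=0\}\subset\mathbb{CP}^3$ where one phase makes both $c_3$ and $c_4$ real. This is equivalent to
$$\psi:=|c_3+ic_4|-|c_3-ic_4|=0.$$
The real cubics having such a point form a closed set, since $O(4)$ is compact. By Bertini's theorem, we may thus assume that the intersection defining $\Gamma$ is transversal. Then $\Gamma$ is a smooth connected curve of bidegree $(3,3)$ on $\{q=0\}\cong\mathbb{CP}^1\times\mathbb{CP}^1$.

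With positively oriented bases, $\psi$ is a well-defined continuous function on $\Gamma$. The two lines of the quadric through $\zeta$ have directions $e_3\pm ie_4$. Each sign corresponds to a fixed ruling, because $SO(4)$ is connected. The number $c_3\pm ic_4$ vanishes exactly when the corresponding line is tangent to $\Gamma$, and transversality prevents both numbers from vanishing together.

Each projection $\Gamma\to\mathbb{CP}^1$ has degree three and so has a ramification point. Hence $\psi$ takes both signs. Since $\Gamma$ is connected, $\psi$ has a zero. □

**Theorem 4.3.** *For $d=4,5$, there is a nonempty open subset of $\mathfrak M(d,d+1)$, consisting of hypersurfaces with boundary, on which $N(\mathcal M,\epsilon)=O(\epsilon^{-\beta_d})$.*

The proof is given in Appendix A.1.

## 5. Lower bound

**Theorem 5.1.**

1. *For a generic $\mathcal M\in\mathfrak M(d,d+1)$, there is $c>0$ such that $N(\mathcal M,\epsilon)\ge c\,\epsilon^{-\beta_d}$ for all small $\epsilon$.*
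2. *Let $D\ge d+2$. The same bound holds with exponent $d/3$ on an open subset of $\mathfrak M(d,D)$ whose closure contains every manifold lying in a round sphere. This subset is dense if $D\ge2d$.*

We first identify the Taylor expansions that admit unusually good contact. We then show that near any other elliptic point, a single patch covers little volume.

### 5.1. Regular points

Let $J$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^m$ with terms of degrees two to five. The *jet* of $\mathcal M$ at $p$ is the Taylor polynomial of $f$ in $J$. Let $\mathcal Q\subset J$ consist of the jets of all quadratic manifolds, at all points and in all adapted coordinates. Define the following subsets of $J$.

- $\mathcal B_S$ consists of those $f$ for which $f^L\circ g$ has no terms in $S$, for some $L$ and some $g\in O(d)$.
- For $m\ge2$, $\mathcal P$ consists of those $f$ for which $f(tv+t^2b)=t^2q(v)+O(t^5)$, for some unit vector $v$ and some $b\in\mathbb R^d$.
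- For $m\ge2$ and $d\le2$, $\mathcal B_*$ consists of those $f$ for which $(f-h)\circ g$ has no quadratic terms and no terms in $\langle11d\rangle$, for some $h\in\mathcal Q$ and $g\in O(d)$.

Outside the stated ranges, $\mathcal P$ and $\mathcal B_*$ are empty. An elliptic jet is *regular* if it lies outside $\mathcal P$, outside $\overline{\mathcal B_*}$, and outside $\overline{\mathcal B_S}$ for every overdetermined $S$. This does not depend on the adapted coordinates. An interior point is regular if its jet is.

**Lemma 5.2.** *The regular jets form an open set. Its closure contains the jets of manifolds lying in round spheres. If $m=1$ or $m\ge d$, its closure contains all elliptic jets.*

**Proof.** Let $S$ be overdetermined. The map $f\mapsto f^L$ induces a polynomial bijection of $J$, whose inverse is given by $-L$. For fixed $L$ and $g$, the condition defining $\mathcal B_S$ therefore has codimension $m|S|$.

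This condition is unchanged when $g$ is multiplied on the right by an orthogonal matrix that is block diagonal for a block partition of $S$. Hence $g$ matters only through a point of a flag manifold of dimension $\binom d2-\rho(S)$. By (T3) and (4),
$$\operatorname{codim}\overline{\mathcal B_S}\ge m|S|-dm-\binom d2+\rho(S)>0.$$

Next, $\dim\mathcal Q\le m\binom{d+1}2+d$. To see this, put $\Lambda=2\mathcal A(\tau,\cdot)$ and use at $x_{\mathcal A}(\tau)$ the adapted frames
$$(U+U_\perp\Lambda)(I+\Lambda^T\Lambda)^{-1/2},\qquad(U_\perp-U\Lambda^T)(I+\Lambda\Lambda^T)^{-1/2}.$$
In these frames, the jet is a semialgebraic function of $(\mathcal A,\tau)$. All other adapted frames arise by changing the bases $U$ and $U_\perp$, which only changes $(\mathcal A,\tau)$. Consequently, for $m\ge2$ and $d\le2$,
$$\operatorname{codim}\overline{\mathcal B_*}\ge md-d-\binom d2>0.$$

Finally, let $m\ge2$ and write $f_4$ for the quartic part of $f$. Membership in $\mathcal P$ means
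$$C(v)+2q(v,b)=0,\qquad f_4(v)+3C(v,v,b)+q(b)=0.$$
These are $2m$ independent linear conditions on $f$, with $2d-1$ parameters. So $\overline{\mathcal P}$ is nowhere dense when $m\ge d$. Near an elliptic jet, the second equation bounds $b$. Hence $\mathcal P$ is relatively closed among elliptic jets.

Suppose that $\mathcal M$ lies in the sphere with center $o$ and radius $R$. Its jets are elliptic. If one belonged to $\mathcal P$, there would be a nonconstant curve $\gamma$ of degree at most two with $|\gamma(t)-o|^2-R^2=O(t^5)$. This polynomial has degree at most four, so it would vanish identically. That is impossible because $\gamma$ is unbounded.

Thus the elliptic jets outside $\mathcal P$ form an open set containing the spherical jets, and the regular jets are open and dense in it. □

### 5.2. Volume covered by one patch

Put $\beta=\beta_d$ if $m=1$, and $\beta=d/3$ if $m\ge2$.

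**Lemma 5.3.** *Assume $m=1$ or $d\ge3$. If $0<w_1\le\dots\le w_d$ and $|w|<\beta$, then some overdetermined set consists of light words.*

**Lemma 5.4.** *Let $p$ be a regular point of $\mathcal M$. There is $\delta>0$ with the following property. If $\epsilon\le\delta$ and a patch $P\subset B(p,\delta)$ lies in the $\epsilon$-neighborhood of $\mathcal M$, then*
$$\operatorname{Vol}\{x\in\mathcal M:\operatorname{dist}(x,P)\le\epsilon\}\le\delta^{-1}\epsilon^\beta.$$

The proofs are given in Appendices A.2 and A.3.

**Proof of Theorem 5.1.** The manifolds having a regular point form an open set. Any small change of the jet at a point can be realized by adding to $f$ a small polynomial times a fixed cutoff. By Lemma 5.2, this open set therefore has the stated closure.

Now let $p$ be regular, and take patches whose union is within Hausdorff distance $\epsilon$ of $\mathcal M$. Apply (T1) in the affine hull of each domain and reparameterize so that $\mathbb B\subset K\subset d\mathbb B$. The resulting quadratic maps are uniformly bounded on $\mathbb B$, so they are uniformly Lipschitz on $d\mathbb B$. A grid therefore cuts each patch into $O(1)$ patches of diameter at most $\delta/4$.

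For $\epsilon\le\delta/4$, the pieces that come within $\epsilon$ of $\mathcal M\cap B(p,\delta/4)$ lie in $B(p,\delta)$. Lemma 5.4 gives
$$\operatorname{Vol}\big(\mathcal M\cap B(p,\delta/4)\big)=O\big(N(\mathcal M,\epsilon)\,\epsilon^\beta\big).\qquad\square$$

**Remark.** Let $N_\ell$ be the count with $\mathcal A=0$. For closed manifolds, $N_\ell\asymp\epsilon^{-d/2}$. Tangent discs give the upper bound. The lower bound holds because, near an elliptic point, a segment within $\epsilon$ of $\mathcal M$ has length $O(\epsilon^{1/2})$.

Hence the gain $\epsilon^{-d/6}$ of MFP is the exact order of $N_\ell/N$ for generic closed manifolds when $D=d+1\ge7$ or $D\ge\max(2d,d+2)$. For generic ovaloids of dimensions one, two and three, the exact orders are larger: $\epsilon^{-1/4}$, $\epsilon^{-5/12}$ and $\epsilon^{-9/16}$.

**Remark.** We do not know whether $\beta_4$ and $\beta_5$ are attained on open sets of closed hypersurfaces. Nor do we know whether the bound in Theorem 5.1(2) is generic when $d+2\le D<2d$.

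## Appendix A

### A.1. Open sets in dimensions four and five

**Proof of Theorem 4.3.** We use rows e and f. Put $q_0=|y|^2$ and
$$C_0=\begin{cases}y_1y_4^2+y_2^3+y_3^3+y_2y_3y_4,&d=4,\\ y_1y_4y_5+y_2y_3^2+y_2^2y_4+y_2y_5^2,&d=5.\end{cases}$$
The cubic $C_0$ has no terms in $S$. Consider the map that sends $(\ell,g)$ to the part of $(C_0+\ell q_0)\circ g$ in $S$. The image of its derivative at $(0,I)$ is spanned by the $S$-parts of $y_kq_0$ and of $R_{ij}=(y_i\partial_j-y_j\partial_i)C_0$. We list these parts, writing monomials in brackets.

For $d=4$, the forms $y_kq_0$ give $[111]+[122]+[133]$, $[112]$, $[113]$ and $[114]$. The rotations give
$$\begin{gathered}R_{12}:3[122]+[134],\qquad R_{13}:3[133]+[124],\qquad R_{14}:2[114]+[123],\\ R_{24}:2[124],\qquad R_{34}:2[134].\end{gathered}$$

For $d=5$, the forms $y_kq_0$ give $[111]+[122]+[133]$, $[112]+[222]$, $[113]+[223]$, $[114]$ and $[115]$. The rotations give
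$$\begin{aligned}&R_{12}:[133]+2[124],&&R_{13}:2[123],&&R_{14}:[115]+[122],\\&R_{15}:[114]+2[125],&&R_{23}:2[223],&&R_{24}:[125]+[222],\\&R_{25}:[124],&&R_{34}:[135]+[223],&&R_{35}:[134].\end{aligned}$$

Successive elimination shows that these span all 9, respectively all 14, monomials of $S$. By the implicit function theorem, every $(q,C)$ near $(q_0,C_0)$ admits $(L,g)$ near $(0,I)$ such that $f^L\circ g$ has no terms in $S$.

Let $\mathcal M_0$ be the graph of $f_0=q_0+C_0$ over $r\mathbb B$. For small $r$, this conclusion applies at every point of $\mathcal M_0$, and all the resulting axes are nearly vertical. For $|a|\le1$, projection along $(a,1)$ is the map $x\mapsto x-af_0(x)$. After rescaling by $r$, it is within $O(r)$ of the identity in $C^2$. It is therefore a diffeomorphism onto a convex body with positively curved boundary.

These properties persist under $C^3$-small perturbations of $\mathcal M_0$. Lemma 4.1 applies to all such perturbations. □

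### A.2. Counting light words

**Proof of Lemma 5.3.** First let $m=1$. Assume that $|w|<d/3$ and that no overdetermined set is light. We show that $d\le5$ and $|w|\ge\beta_d$.

Put $T=\binom{d+1}2$. We use the following rules.

- There are at most $T$ light words. A light set with a block of size at least two has at most $T-1$ words.
- If $a<b$ and $aab$ is heavy, then $w_a+w_b\ge2/3$.
- For $d\ge3$, the word $1dd$ is heavy. Indeed, $\langle1dd\rangle$ has $T$ words and the block $\{2,\dots,d\}$.
- For $d\ge3$, the word $22d$ is heavy. Indeed, $S=\langle22d\rangle$ has $3d-2$ words and the blocks $\{1,2\}$ and $\{3,\dots,d\}$, so $|S|+\rho(S)\ge T+2$.

*Case i: $d=1$.* At most one word is light. So $1111$ is heavy and $|w|\ge1/4$.

*Case ii: $d=2$.* The words $111$ and $112$ are light, and at most one other word is. Hence $222$ and $11111$ are heavy. If $1111$ is heavy, then $|w|\ge1/4+1/3=7/12$. Otherwise $122$ is heavy, and $|w|\ge(1+w_1)/2\ge3/5>7/12$.

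*Case iii: $d=3$.* The five words of $\langle123\rangle$ are light, and at most one other word is. The words $133$, $223$ and $1112$ are heavy. If $1111$ is heavy, then
$$|w|=\tfrac12w(223)+\tfrac14w(133)+\tfrac3{16}w(1111)\ge\tfrac{15}{16}.$$
Otherwise $222$ is heavy, and
$$|w|=\tfrac12w(133)+\tfrac16w(1112)+\tfrac5{18}w(222)\ge\tfrac{17}{18}>\tfrac{15}{16}.$$

*Case iv: $d=4$.* Here $T=10$, and $144$ and $224$ are heavy. So is $333$, because $\langle333\rangle$ has ten words and the block $\{1,2,3\}$. Since $|w|<4/3$, the word $124$ is light.

Suppose that $134$ is light. The set $\langle134\rangle$ has nine words and the block $\{2,3\}$. Adding $1111$ keeps that block, and adding $223$ also adds $222$. So $1111$ and $223$ are heavy, and
$$|w|=\tfrac12w(144)+\tfrac18w(1111)+(w_2+w_3)\ge\tfrac58+\tfrac23=\tfrac{31}{24}.$$

Suppose that $134$ is heavy. Then $|w|\ge1+w_2$, so $222$ is light. The set $\langle124,222,1112\rangle$ has ten words and the block $\{3,4\}$, and $\langle124,233\rangle$ has eleven words. Thus $1112$, $233$ and $224$ are heavy, which gives
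$$|w|\ge\frac{1-w_2}3+w_2+\frac{1-w_2}2+(1-2w_2)=\frac{11}6(1-w_2).$$
Together with $|w|\ge1+w_2$, this yields $|w|\ge22/17>31/24$.

*Case v: $d=5$.* Here $T=15$ and $225$ is heavy. The set $\langle145\rangle$ has 14 words and $\rho\ge3$, and $\langle334\rangle$ has 16 words. So $145$ and $334$ are heavy too. Since $|w|<5/3$, these three facts make $134$, $223$ and $125$ light, respectively. The set $\langle125,134,223\rangle$ has 13 words.

Suppose that $135$ were heavy. Then $w_2+w_4<2/3$, so $224$ would be a fourteenth light word. The word $333$ would be heavy, as it brings $233$ with it. So would $144$, since $\langle125,144,224\rangle$ has 15 words and the block $\{3,4\}$. This gives the contradiction
$$|w|=\tfrac12\{w(135)+w(144)+w(225)\}+\tfrac16w(333)\ge\tfrac53.$$

Hence $\langle135,223\rangle$ is light. It has 14 words and the block $\{4,5\}$. Adding $1111$ or $233$ keeps the block, so both words are heavy. At least one of $144$ and $224$ is also heavy.

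Put $t=w_2$, so that $w_2+w_3\ge(1+t)/2$. If $t\ge5/16$, then
$$|w|\ge w(145)+\tfrac{1+t}2\ge\tfrac{53}{32}.$$
If $t<5/16$, then $w_1\ge1/4$ gives $w_1+w_4\ge5/8$, whichever of $144$ and $224$ is heavy. Using $225$, we obtain
$$|w|\ge\tfrac58+\tfrac{1+t}2+(1-2t)>\tfrac{53}{32}.$$

*Case vi: $d\ge6$.* The set $\langle(1,d-2,d)\rangle$ has $T-3$ words and $\rho\ge\binom{d-3}2+1\ge4$. So $(1,d-2,d)$ is heavy. The word $23d$ is heavy because $22d$ is.

Suppose first that $w_1+w_2+w_3+w_{d-2}+w_{d-1}+w_d<2$. Then $(2,3,d-1)$ and $(1,d-2,d-1)$ are light. They generate
$$\binom d2-1+(d-2)+(d-3)=T+d-6$$
words, which is too many if $d\ge7$. If $d=6$, every other word must be heavy. The words $116$, $245$ and $333$ then give $|w|\ge\frac23+1+\frac13=2$, a contradiction.

Otherwise $n=d-6\ge1$ and $w_4+\dots+w_{d-3}<n/3$. List each of these weights three times in increasing order, and cut the list into three runs of length $n$. The first entries of the runs sum to less than one. Hence the word $4jk$ is light, where
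$$j=\lfloor d/3\rfloor+2,\qquad k=\lfloor2d/3\rfloor.$$
For $S=\langle4jk\rangle$, counting by the middle letter gives
$$|S|=\sum_{b=1}^j\min(b,4)(k-b+1)=4jk-2j(j-1)-6k+4.$$
The blocks ending at $4$, $j$, $k$ and $d$ give
$$\binom d2-\rho(S)\le4(j-4)+j(k-j)+k(d-k).$$
Using $d-k\le j-1$, $k\ge2j-4$ and $j\ge4$, we find
$$|S|-d+\rho(S)-\binom d2\ge k(2j-6)-j^2-3j+21\ge3j^2-23j+45>0.$$
So $S$ is overdetermined, a contradiction. This proves the lemma for $m=1$.

Now let $m\ge2$, $d\ge3$ and $|w|<d/3$. A set that is overdetermined for $m=1$ has $|S|>d$, so it is overdetermined for every $m$. If no such set is light, the cases above show that $d\le5$. They also give at least $5$, $8$ and $13$ light words for $d=3,4,5$, respectively. The set $S$ of all light words then satisfies $2(|S|-d)>\binom d2$, so it is overdetermined. □

### A.3. Volume bound

**Proof of Lemma 5.4.** Suppose that the lemma fails. Then there is a sequence of tolerances $\epsilon\to0$ and of patches $P$ shrinking to $p$ whose covered volumes $\mu$ satisfy
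$$\mu/\epsilon^\beta\to\infty.\tag{5}$$
We suppress the sequence index and pass to subsequences freely. Moving or enlarging $P$ by $O(\epsilon)$ will not affect any estimate.

Enlarge the domain slightly so that it has interior. By (T1), we can parameterize $P$ as
$$X(u)=X_0+Bu+W(u),\qquad u\in K,\quad\mathbb B\subset K\subset d\mathbb B.$$
Here $W$ is homogeneous quadratic, with values in the $m$-dimensional range of $U_\perp$. Both $B$ and $W$ tend to zero. Put $s=\|B\|$.

**Step 1: the size of $W$.** Use adapted coordinates at $p$ in which the first component of $q$ is positive definite. The function
$$F(x,z)=f^1(x)-z^1+|z-f(x)|^2$$
has positive definite Hessian near $p$. It vanishes on $\mathcal M$, so it is $O(\epsilon)$ on $P$. For a unit vector $u$, let $\gamma(t)=X(tu)$ for $|t|\le1$. Since $\gamma'''=0$,
$$(F\circ\gamma)''=F''(\gamma',\gamma')+F'\gamma'',\tag{6}$$
$$(F\circ\gamma)^{(4)}=3F''(\gamma'',\gamma'')+6F'''(\gamma',\gamma',\gamma'')+F^{(4)}(\gamma',\gamma',\gamma',\gamma').$$
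By (T2), the fourth derivative is $O(\epsilon)$ at some $t$. At that point, $|\gamma''|=O(|\gamma'|^2+\epsilon^{1/2})$. Since $\gamma''=2W(u)\to0$ and $|\gamma'|\le s+2|W(u)|$, it follows that
$$\|W\|=O(s^2+\epsilon^{1/2}).\tag{7}$$

**Step 2: reduction to light words.** Suppose that we have numbers $\sigma_1\ge\dots\ge\sigma_d>0$, tending to zero, with $\mu=O(\prod_i\sigma_i)$. Along a subsequence, there are a set $S$ of words and a constant $\kappa$ such that
$$\sigma^\alpha/\epsilon\to\infty\quad(\alpha\in S),\qquad\sigma^\alpha\le\kappa\epsilon\quad(\alpha\notin S).$$
Define $w_i$ by $\sigma_i=(\kappa\epsilon)^{w_i}$. Far along the sequence, $S$ is exactly the set of light words, and (5) gives $|w|<\beta$.

If $m=1$ or $d\ge3$, then $S$ contains an overdetermined set by Lemma 5.3. We contradict regularity by showing that the jet at $p$ lies in $\overline{\mathcal B_S}$.

If $m\ge2$ and $d\le2$, then $|w|<d/3$ gives $\langle11d\rangle\subset S$. In that case we show that the jet lies in $\overline{\mathcal B_*}$.

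**Step 3: short patches, $s=O(\epsilon^{1/4})$.** By (7), $\|W\|=O(\epsilon^{1/2})$. Translate $P$ by $O(\epsilon)$ so that $X_0\in\mathcal M$. In this step, $f$, $q$ and $C$ refer to adapted coordinates at $X_0$. Write
$$X(u)=\big(B_1u+V(u),\ B_2u+Z(u)\big).$$
After rotating $u$ and $x$, we have $B_1=\operatorname{diag}(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d\ge0$. We may assume that the frames converge, so the jets at $X_0$ converge to the jet at $p$.

Expand the relation $z-f(x)=O(\epsilon)$ on $P$. Terms of degree at least four in $u$ are $O(\epsilon)$. Separating the other homogeneous parts gives, on $\mathbb B$,
$$B_2u=O(\epsilon),\qquad Z(u)-q(B_1u)=O(\epsilon),\qquad C(B_1u)+2q(B_1u,V(u))=O(\epsilon).\tag{8}$$

Take $\sigma_i=\max(s_i,\epsilon^{1/2})$. The covered part of $\mathcal M$ lies over a box with sides $O(\sigma_i)$, so Step 2 applies. Since $\sigma_1=O(\epsilon^{1/4})$, the set $S$ contains only cubic words, and every letter $i$ occurring in $S$ satisfies $s_i/\epsilon^{1/2}\to\infty$. Let $I$ be the set of these letters, and let $E=\operatorname{span}\{e_i:i\in I\}$.

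We now absorb the quadratic error in (8) into $q$. Let $r$ be the $\mathbb R^m$-valued quadratic form in the variables $x_i$, $i\in I$, determined by
$$r(B_1u)=Z(u)-q(B_1u),\qquad u\in E.$$
Its coefficients satisfy $r_{ij}=O(\epsilon/(s_is_j))\to0$. Moreover, on $\mathbb B$,
$$r(B_1u,V(u))=O\Big(\sum_{i,j\in I}\frac{\epsilon}{s_is_j}\,s_i\,\epsilon^{1/2}\Big)=O(\epsilon).$$
Put $\tilde q=q+r$. For $x=B_1u$ with $u\in E\cap\mathbb B$, we obtain
$$\tilde q(x)=Z(u),\qquad C(x)+2\tilde q(x,V(u))=O(\epsilon).\tag{9}$$

*Case i: $m=1$ or $d\ge3$.* Before defining $r$, compose $W$ with a rotation arbitrarily close to the identity, so that its values lie in a subspace of the form $\{x=Lz\}$. This preserves (8) and gives $V=LZ$. No bound on $L$ is needed.

By (9), each coefficient $\alpha\in S$ of the cubic
$$C(x)+2\tilde q(x,L\tilde q(x))$$
is $O(\epsilon/\sigma^\alpha)$, which tends to zero. Subtract these terms from $C$, and replace $q$ by $\tilde q$. By (3), the modified jet lies in $\mathcal B_S$. It still converges to the jet at $p$, which is a contradiction.

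*Case ii: $m\ge2$ and $d\le2$.* Here $I=\{1,\dots,d\}$, so $\Lambda=B_2B_1^{-1}$ has norm $o(\epsilon^{1/2})$. Apply to $P$ the rotation
$$(x,z)\mapsto\Big((\mathrm{Id}+\Lambda^T\Lambda)^{-1/2}(x+\Lambda^Tz),\ (\mathrm{Id}+\Lambda\Lambda^T)^{-1/2}(z-\Lambda x)\Big).$$
On $P$, both $\Lambda x=B_2u+\Lambda V(u)$ and $\Lambda^Tz$ are $O(\epsilon)$. So the rotation moves $P$ by $O(\epsilon)$, and it changes each $s_i$ by a factor $1+o(1)$. We may therefore derive (8) and (9) with $B_2=0$.

The quadratic manifold is then tangent to $\mathcal M$ at $X_0$, and its graph function is
$$h(x)=\tilde q(x)-2\tilde q\big(x,V(B_1^{-1}x)\big)+\text{terms of order at least four}.$$
By (9), the quadratic coefficients of $f-h$ and its coefficients in $S\supset\langle11d\rangle$ tend to zero. So the jet at $p$ lies in $\overline{\mathcal B_*}$, a contradiction.

**Step 4: long patches, $s/\epsilon^{1/4}\to\infty$.** By (7), $\|W\|=O(s^2)$. Return to the coordinates at $p$, and choose a unit vector $u$ with $|Bu|=s$.

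*Case i: $m\ge2$.* The curves $t\mapsto X(tu/s)$ have bounded coefficients. They converge to a curve $\gamma_\infty$ of degree at most two that passes through $p$ with unit speed.

Along these curves, each component of $z-f(x)$ is $O(\epsilon)=o(s^4)$ for $|t|\le s$. By (T2), each of its derivatives of order at most four is $o(1)$ at some point of this shrinking interval. Hence $z-f(x)=O(t^5)$ along $\gamma_\infty$. The jet at $p$ lies in $\mathcal P$, a contradiction.

*Case ii: $m=1$.* For $\gamma(t)=X(tu)$, we have $|\gamma'|\ge s/2$, and $\gamma''$ is a multiple of $U_\perp$ of size $O(s^2)$. By (T2), the expression (6) is $O(\epsilon)=o(s^2)$ at some point. There, $|F'U_\perp|$ is bounded away from zero. Since $F'(p)=-dz$, the vector $U_\perp$ is proportional to $(L,1)$ with $L$ bounded. We may assume $L\to L_\infty$.

In the coordinates $(y,z)$ with $y=x-Lz$, the patch is the graph of a polynomial $Q$ of degree at most two over a convex body $K'$. This body shrinks to zero, and $f^L-Q=O(\epsilon)$ on it. Let the ellipsoid given by (T1) for $K'$ have semiaxes $s_1\ge\dots\ge s_d$ along the columns of $g\in O(d)$, with $g\to g_\infty$.

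Step 2 applies with $\sigma_i=\max(s_i,\epsilon)$. If $\alpha\in S$, then eventually $\sigma_i=s_i$ for every letter of $\alpha$. Also, $\partial^\alpha(Q\circ g)=0$. By (T2),
$$\partial^\alpha(f^L\circ g)=O(\epsilon/\sigma^\alpha)\to0$$
at a sequence of points tending to zero. Therefore $\partial^\alpha(f^{L_\infty}\circ g_\infty)(0)=0$ for all $\alpha\in S$. The jet at $p$ lies in $\mathcal B_S$, which is the final contradiction. □

## References

Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics* **47** 177–204.

Allcock, D. (2003). The moduli space of cubic threefolds. *Journal of Algebraic Geometry* **12** 201–223.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Cordeiro, F. P. S. and Craizer, M. (2024). Moutard hyperquadrics and generalized Darboux directions. arXiv:2401.12712.

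Gressman, P. T. (2019). On the Oberlin affine curvature condition. *Duke Mathematical Journal* **168**. arXiv:1709.01903.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant* 187–204. Interscience.

Li, D., Mukhopadhyay, M. and Dunson, D. B. (2022). Efficient manifold approximation with spherelets. *Journal of the Royal Statistical Society, Series B* **84**. arXiv:1706.08263.

Ludwig, M. (1999). Asymptotic approximation by quadratic spline curves. *Annales Univ. Sci. Budapest. Eötvös Sect. Math.* **42**.

MFP. Manifold fitting and projection via quadratic approximation. Anonymous manuscript, National University of Singapore.

Mirebeau, J.-M. (2010). Optimal meshes for finite elements of arbitrary order. *Constructive Approximation* **32**. arXiv:1101.0612.

Mumford, D., Fogarty, J. and Kirwan, F. (1994). *Geometric Invariant Theory*, 3rd ed. Springer.

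Schaback, R. (1989). Interpolation with piecewise quadratic visually $C^2$ Bézier polynomials. *Computer Aided Geometric Design* **6** 219–233.

Sober, B. and Levin, D. (2020). Manifold approximation by moving least-squares projection (MMLS). *Constructive Approximation* **52** 433–478.
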